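\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\pow}{\mathrm{pow}}

\begin{document}

\title{\bf The Cost of Permutation Calibration in Testing High-Dimensional Mutual Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many observations does a permutation test need to match an arbitrary test of mutual independence of $d$ components? Suppose the given test uses $n$ observations and keeps its power when each entry is replaced by noise with probability at most $\eta$. For small $\eta$ with $\eta n\ge\log d$, we prove that the worst-case answer is $n\min\{d,\log(\eta nd)/\eta\}$ up to absolute constants, with no assumption on the distributions. Without noise the answer is of order $nd$. In particular, two observations can suffice in a problem where every permutation test needs order $d$. For categorical components, stability under a vanishing amount of noise removes the cost altogether. The logarithmic bound comes from a new finite de Finetti theorem: after a small fraction of its terms is resampled, a block of $n$ terms from an exchangeable sequence of length $O(n\log n)$ is close to a mixture of i.i.d.\ sequences.
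\end{abstract}

{\bf Key words:}\quad{\small de Finetti's theorem; distance covariance; minimax testing; mutual independence; permutation tests}

\section{Introduction}

Suppose that we observe independent copies of $X=(X_1,\dots,X_d)$, which has law $P$, and wish to decide between
\[
H_0: P \textrm{ is a product law},\qquad H_A: P\in\mathcal A,
\]
where $\mathcal A$ is a class of dependent laws. The marginals are unknown, so critical values are usually found by permuting each column of the sample separately. Jin and Matteson (2018) calibrate their measures of mutual dependence in this way. They also use a cyclically shifted sample as a substitute for a sample from the product of the marginals. Their theory keeps $d$ fixed, while their simulations let $d$ approach the sample size. This raises a question that does not depend on the choice of statistic: as $d$ grows, how much power is lost by letting a rearranged sample stand in for the null distribution?

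For particular statistics: Hoeffding (1952) gave conditions under which permutation costs no power asymptotically. Berrett et al.\ (2021), Kim et al.\ (2022) and Domingo-Enrich et al.\ (2025) showed that permutation tests attain minimax rates over several classes of alternatives with $d=2$.

For mutual independence: Pfister et al.\ (2018), Yao et al.\ (2018), B\"ottcher et al.\ (2019) and Chakraborty and Zhang (2019) developed further tests from kernels and from the distance covariance of Sz\'ekely et al.\ (2007). These papers do not compare permutation tests with all valid tests.

For general comparisons between the i.i.d.\ and exchangeable models: Lehmann and Stein (1949) identified similar tests with permutation tests, and Vovk (2025) showed that conformal predictors lose little against predictors valid only for i.i.d.\ data. Diaconis and Freedman (1980) proved that $n$ terms of an exchangeable sequence of length $N$ are within $n(n-1)/(2N)$ in total variation of a mixture of i.i.d.\ sequences, and that this order is sharp. Applied to each column, their bound turns any test into a permutation test on order $n^2d$ observations.

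We determine the worst-case cost up to absolute constants (Theorem \ref{main}). Sample splitting bounds it by a factor of order $d$, and this factor can be necessary even for $n=2$. However, a loss of that size requires a test whose power is destroyed by slight noise in the entries. Against tests that tolerate a small fixed noise rate, the factor is $\min\{d,\log(nd)\}$, and this too is sharp. The logarithm is the one that appears in estimating the number of unseen species. We borrow the moment matching and polynomial estimators developed for that problem by Valiant and Valiant (2011) and Wu and Yang (2019).

Section \ref{perm} reviews permutation tests. Section \ref{upper} gives the de Finetti theorem and uses it to convert tests. Section \ref{lower} gives the matching lower bound. Examples follow in Section \ref{ex}, and Section \ref{con} concludes. The appendix contains the proofs.

As for notation, $X_j$ takes values in a standard Borel space $\mathcal X_j$, such as $\mathbb R^{p_j}$. A sample is an array $\mathbf X=(X_j^k)$ whose rows $X^k$ are the observations, and $\E_P$ is expectation for i.i.d.\ rows with law $P$. We assume $n,d\ge2$ and write $[n]=\{1,\dots,n\}$. Distances between laws are in total variation. The symbols $c,C,c_1,C_1$ denote positive absolute constants, which may differ between statements.

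\section{Permutation Tests}\label{perm}

A test is a measurable function of the sample with values in $[0,1]$, giving the probability of rejection. It has level $\alpha$ if its expectation is at most $\alpha$ under every product law, including those with atoms.

\begin{definition}\label{defperm}
A test $\psi$ on $N$ observations is a \emph{permutation test} of level $\alpha$ if, for every array $\mathbf x$, the average of $\psi$ over the $(N!)^d$ ways of permuting the entries within each column of $\mathbf x$ is at most $\alpha$.
\end{definition}

This covers the usual procedure with any statistic, and its Monte Carlo and subgroup versions. Conversely, if such a $\psi$ is used as the statistic in the usual procedure, the p-value is at most $\alpha/\psi(\mathbf x)$ by Markov's inequality. On finite spaces the definition covers every test with constant rejection probability under $H_0$, by completeness of the multinomial family. A permutation test remains one if unused rows are appended.

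Multiples of the cyclic shift of Jin and Matteson (2018) give an elementary baseline. The proof uses a tournament count like that of Barber et al.\ (2021).

\begin{lemma}\label{shift}
Let $\varphi$ be a test of level $0.01$ on $n$ observations. There is a permutation test of level $1/4$ on at most $3nd$ observations that has power at least $3/4$ whenever $\E_P\varphi\ge0.99$.
\end{lemma}

\section{Conversion of Stable Tests}\label{upper}

\begin{definition}
An \emph{$\eta$-perturbation} of $P$ is the law obtained from $X\sim P$ by replacing each $X_j$, independently with some probability $\eta_j\le\eta$, by an independent draw from some law $\nu_j$. The \emph{stable power} of a test $\varphi$ is
\[
\pow_\eta(\varphi,P)=\inf\{\E_{P'}\varphi: P'\textrm{ is an $\eta$-perturbation of }P\}.
\]
\end{definition}

Thus $\pow_0$ is ordinary power. Section \ref{ex} shows that perturbation changes several familiar dependence measures only slightly. Tests that are uniformly powerful for those measures are therefore stable automatically.

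Sampling with replacement differs from sampling without replacement in that it produces ties. The next theorem supplies the missing ties through a small perturbation. The replacement values come from outside the first $n$ terms.

\begin{theorem}\label{definetti}
Let $0<\eta\le1$, $0<\epsilon<1$, $\Lambda=\log\{(2+\eta n)/\epsilon\}$, and
\begin{equation}\label{size}
N\ge C\Big(n+\frac\Lambda\eta\Big)\frac\Lambda\eta .
\end{equation}
There are random weights $p_1,\dots,p_{N-n}\ge0$ with $\sum_ap_a\le\eta$ that have the following property. Let $Z^1,\dots,Z^N$ be any exchangeable sequence in a standard Borel space, independent of the weights. Given both, set independently for $k\in[n]$
\[
Y^k=\begin{cases}Z^{n+a}&\textrm{with probability }p_a,\quad a\in[N-n],\\ Z^k&\textrm{with probability }1-\sum_ap_a.\end{cases}
\]
Then the law of $(Y^1,\dots,Y^n)$ is within $\epsilon$ of a mixture of i.i.d.\ laws.
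\end{theorem}

For fixed $\eta$ and $\epsilon=1/n$, a length of order $n\log n$ suffices. Without resampling, the same accuracy requires order $n^3$. Because $\epsilon$ enters only through its logarithm, the theorem can be applied to many columns at once.

\begin{theorem}\label{convert}
Let $\varphi$ be a test of level $\alpha$ on $n$ observations, let $0<\eta\le 1$ and $0<\delta<1$, and let $N$ satisfy (\ref{size}) with $\epsilon=\delta/d$. There is a permutation test $\psi$ of level $\alpha+\delta$ on $N$ observations such that
\[
\E_P\psi\ge\pow_\eta(\varphi,P)\quad\textrm{for every }P.
\]
\end{theorem}

The new test resamples each column as in Theorem \ref{definetti} and then runs $\varphi$ once. It needs no knowledge of $P$ or $\mathcal A$. Multiplying it by $\alpha/(\alpha+\delta)$ restores level $\alpha$ and loses at most $\delta/\alpha$ in power.

For categorical components, no additional observations are needed.

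\begin{theorem}\label{finite}
Suppose that $|\mathcal X_j|\le K$ for all $j$, and
\[
\frac{CK\log^{3/2}(nd/\delta)}{\sqrt n}\le\eta\le1 .
\]
Then the conclusion of Theorem \ref{convert} holds with $N=n$.
\end{theorem}

The proof smooths the category counts with noise. Lami (2025) uses a related blurring of counts for a different purpose.

\section{Worst-Case Cost of Permutation}\label{lower}

In general, neither the factor $d$ in Lemma \ref{shift} nor the logarithm in Theorem \ref{convert} can be removed.

\begin{theorem}\label{hard}
There are absolute constants $c>0$ and $\eta_0\in(0,1/4]$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Suppose that $C_\delta/(nd)\le\eta\le\eta_0$ and
\[
n\le N\le cn\min\Big\{d,\ \frac n\eta,\ \frac{\log(\eta nd)}\eta\Big\}.
\]
Then there are finite spaces $\mathcal X_j$ and a finite class $\mathcal A$ such that

(i) some test $\varphi$ of level $\delta$ on $n$ observations has $\pow_\eta(\varphi,P)\ge1-\delta$ for all $P\in\mathcal A$;

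(ii) for every $\alpha$, every permutation test of level $\alpha$ on $N$ observations has power at most $\alpha+\delta$ at some $P\in\mathcal A$.
\end{theorem}

The test in (i) checks two facts. The pattern of ties shows that the marginals are spread over many values. Data attached to the entries certify that almost all entries come from at most $N$ latent rows. No product law is likely to pass both checks, yet the certificate reveals nothing about which entries share a row. The attached data are modeled on polynomial secret sharing (Shamir, 1979). Adding one layer of data for each obstruction is an idea from Hodkinson and Otto (2003).

\begin{definition}
Let $N^\star(n,d,\eta)$ be the least $N\ge1$ with the following property. For all spaces $\mathcal X_1,\dots,\mathcal X_d$ and every test $\varphi$ of level $0.01$ on $n$ observations, some permutation test of level $1/4$ on $N$ observations has power at least $3/4$ at every $P$ with $\pow_\eta(\varphi,P)\ge0.99$.
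\end{definition}

\begin{theorem}\label{main}
For all $n,d\ge2$, we have $cnd\le N^\star(n,d,0)\le3nd$. If $0<\eta\le\eta_0$ and $\eta n\ge\log d$, then
\[
cn\min\Big\{d,\frac{\log(\eta nd)}\eta\Big\}\le N^\star(n,d,\eta)\le Cn\min\Big\{d,\frac{\log(\eta nd)}\eta\Big\}.
\]
\end{theorem}

This also shows that Theorem \ref{definetti} is sharp. Fix $\eta\le\eta_0$ and take $\epsilon=1/n$. If a length $N=o(n\log n)$ sufficed there, the proof of Theorem \ref{convert} would contradict Theorem \ref{main} at $d=\lfloor n/5\rfloor$.

\section{Illustrative Examples}\label{ex}

\subsection{Minimax Separation}

Let $\mathcal X_j\subset\mathbb R^{p_j}$, and let $\phi_j$ be the characteristic function of $X_j$. For weight functions $w_A\ge0$, consider
\[
\mathcal M_r(P)=\sum_{A\subset[d],\ 2\le|A|\le r}\int\Big|\E\prod_{j\in A}\big(e^{i\langle t_j,X_j\rangle}-\phi_j(t_j)\big)\Big|^2w_A(t_A)\,dt_A .
\]
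This includes the sum of pairwise squared distance covariances and sums of squared distance multivariances of order at most $r$. Let $Y$ be a perturbation of $X$. Given $X$, the centered variables $e^{i\langle t_j,Y_j\rangle}-\E e^{i\langle t_j,Y_j\rangle}$ are independent with means $(1-\eta_j)(e^{i\langle t_j,X_j\rangle}-\phi_j(t_j))$. Hence the term indexed by $A$ is multiplied by $\prod_{j\in A}(1-\eta_j)^2$.

Suppose that some test of level $\alpha$ on $n$ observations has power $1-\beta$ on $\{\mathcal M_r\ge\rho\}$. By Theorem \ref{convert}, a permutation test of level $\alpha+\delta$ on $N$ observations has that power on $\{\mathcal M_r\ge(1-\eta)^{-2r}\rho\}$. For categorical data with $K,r$ fixed and $\log d=o(n^{1/3})$, Theorem \ref{finite} gives the same sample size, level $\alpha+1/n$, and separation $(1+o(1))\rho$. So permutation tests attain the minimax separation including its constant, whether or not that separation is known.

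A measure that vanishes only under mutual independence is
\[
\mathcal W(P)=\min\frac1d\sum_{j=1}^d\E\min\{1,|X_j-\widetilde X_j|\},
\]
where the minimum is over couplings of $P$ with the product of its marginals. A perturbation moves each of these two laws by at most $\eta$ in this transport distance. The same conclusions therefore hold for $\mathcal W$, with separation $\rho+2\eta$.

\subsection{Balanced Binary Arrays}

The spaces in Theorem \ref{hard} are very large, but a polynomial gap already occurs for binary data. Fix $\delta\in(0,1)$, let $d$ be large, and put $\tau=\sqrt{2d\log(1/\delta)}$. Let $M$ be the largest even integer not exceeding $d/(2\tau)$. Draw an $M\times d$ array of signs whose columns are independent and uniform subject to summing to zero. Let $P$ be the law of a uniformly chosen row.

Consider the test that rejects when $\langle X^1,X^2\rangle\le-\tau$. Under a product law, the terms $X_j^1X_j^2$ are independent with nonnegative means, so Hoeffding's inequality gives level $\delta$. For two distinct rows of the random array, these terms are independent with mean $-1/(M-1)$. The average power is therefore at least $1-\delta-1/M$.

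Given that $N$ observations come from distinct rows, their columns are independent and exchangeable. Hence every permutation test of level $\alpha$ has average power at most $\alpha+N^2/M$, and needs at least order $d^{1/4}$ observations to do what this test does with two. In particular, stable power cannot be replaced by ordinary power in Theorem \ref{finite}.

\section{Conclusion}\label{con}

In the worst case, permutation calibration multiplies the sample size needed to test mutual independence by the number of components. Against tests that tolerate a small fixed rate of noise, the factor is at most logarithmic. Both orders are attained. For categorical data and stable tests, there is no cost in sample size.

These results concern the best permutation test and make no claim for a particular statistic. We have not determined the worst case for binary data without noise, or the order of $N^\star$ throughout the range $0<\eta n<\log d$.

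\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R.~F., Cand\`es, E.~J., Ramdas, A. and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49.

Berrett, T.~B., Kontoyiannis, I. and Samworth, R.~J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49.

B\"ottcher, B., Keller-Ressel, M. and Schilling, R.~L. (2019). Distance multivariance: new dependence measures for random vectors. \emph{Ann. Statist.} 47.

Chakraborty, S. and Zhang, X. (2019). Distance metrics for measuring joint dependence with application to causal inference. \emph{J. Amer. Statist. Assoc.} 114.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8.

Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

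Hodkinson, I. and Otto, M. (2003). Finite conformal hypergraph covers and Gaifman cliques in finite structures. \emph{Bull. Symbolic Logic} 9.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.

Jin, Z. and Matteson, D.~S. (2018). Generalizing distance covariance to measure and test multivariate mutual dependence. arXiv:1709.02532; \emph{J. Multivariate Anal.} 168.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Ann. Statist.} 50.

Kingman, J.~F.~C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18.

Lami, L. (2025). A solution of the generalised quantum Stein's lemma. \emph{IEEE Trans. Inform. Theory} 71.

Lehmann, E.~L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.} 20.

Pfister, N., B\"uhlmann, P., Sch\"olkopf, B. and Peters, J. (2018). Kernel-based tests for joint independence. \emph{J. R. Stat. Soc. B} 80.

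Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} 22.

Sz\'ekely, G.~J., Rizzo, M.~L. and Bakirov, N.~K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proc. 43rd ACM STOC}.

Vovk, V. (2025). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. \emph{J. R. Stat. Soc. B} 80.
\par}

\section*{Appendix}

We prove Lemma \ref{shift} and then Theorems \ref{definetti}--\ref{main}.

\section*{Lemma \ref{shift}}

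\begin{proof}
Take a prime $M$ with $\max\{nd,11\}\le M\le3nd$, and index $M$ rows by $\mathbb Z_M$. For $s\in\mathbb Z_M$, let $\mathbf X^{(s)}$ have entries $X_j^{k+(j-1)s}$. For $s\ne s'$, let $\mathbf Y_{s,s'}$ consist of the rows $k=d(s-s')i$, $0\le i<n$, of $\mathbf X^{(s)}$. Say that $s$ beats $s'$ if $\varphi(\mathbf Y_{s,s'})>\varphi(\mathbf Y_{s',s})$. Call $s$ a winner if it fails to beat at most $\ell=(M-4)/8$ other shifts. Reject when $0$ is a winner.

Each pair of winners accounts for at least one failure, so there are at most $2\ell+1=M/4$ winners. Also, $0$ is a winner for $\mathbf X^{(s)}$ exactly when $s$ is a winner for $\mathbf X$. The average of the test over the subgroup of shifts is thus at most $1/4$, and so is its average over all permutations.

Let $s\ne0$. The array $\mathbf Y_{0,s}$ is an i.i.d.\ sample from $P$. The entries of $\mathbf Y_{s,0}$ come from the $nd$ distinct rows $s(di+j-1)$, so it is an i.i.d.\ sample from the product of the marginals. Hence $0$ fails to beat $s$ with probability at most $\E[1-\varphi(\mathbf Y_{0,s})+\varphi(\mathbf Y_{s,0})]\le0.02$. By Markov's inequality, the test accepts with probability at most $0.02(M-1)/\ell\le1/4$.
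\end{proof}

\section*{Theorem \ref{definetti}}

\begin{proof}
Put $L=\lceil C_1\Lambda\rceil$, $t=\eta/10$ and $m=4n+16L/\eta$.

\medskip\noindent(i) \emph{Two measures with matching moments.}
Let $\lambda_i=i^2/(4L)$ for $0\le i\le L$, and $\lambda_*=t/(4L)$. Lagrange interpolation gives $f(\lambda_*)=\sum_i\ell_if(\lambda_i)$ for polynomials $f$ of degree at most $L$. Here $\ell_0=\prod_{h=1}^L(1-t/h^2)\ge1-2t\ge1/2$. For $i\ge1$,
\[
|\ell_i|\le\frac t{i^2}\prod_{h\in[L]\setminus\{i\}}\frac{h^2}{|h^2-i^2|}
=\frac{2t}{i^2}\,\frac{(L!)^2}{(L-i)!\,(L+i)!}
=\frac{2t}{i^2}\prod_{h=1}^i\Big(1-\frac i{L+h}\Big)\le\frac{2t}{i^2}e^{-2\lambda_i}.
\]
Consequently
\begin{equation}\label{weights}
\sum_{i\ge1}|\ell_i|e^{2\lambda_i}\le4t.
\end{equation}
Define measures on $[0,L/4]$ by
\[
\mu_1=m\sum_{i:\ell_i>0}\ell_ie^{\lambda_i}\delta_{\lambda_i},\qquad
\mu_2=me^{\lambda_*}\delta_{\lambda_*}+m\sum_{i:\ell_i<0}|\ell_i|e^{\lambda_i}\delta_{\lambda_i}.
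\]
Then $\mu_1\{0\}\ge m/2$, $\mu_2\{0\}=0$, and
\begin{equation}\label{moments}
\int e^{-\lambda}\lambda^r\,d\mu_1=\int e^{-\lambda}\lambda^r\,d\mu_2,\qquad0\le r\le L.
\end{equation}

\noindent(ii) \emph{Two random partitions.}
We use the paintbox construction of Kingman (1978). From $\mu\in\{\mu_1,\mu_2\}$, build a random population. For each atom $\lambda>0$, independently create $\Poi(\mu\{\lambda\}/\lambda)$ species of abundance $\lambda$. Add ``dust'' of total abundance $\mu\{0\}$. Draw independently from the population in proportion to abundance, and regard each dust draw as different from all other draws. If the population is empty, regard all draws as equal. Let $\Pi_1$ and $\Pi_2$ be the partitions of $[n]$ given by equality among the first $n$ draws.

Given the population, let $M$ be Poisson with mean equal to the total abundance. Let $\Phi_r$ count the blocks of size $r$ among the first $M$ draws. By the Poisson marking theorem, the $\Phi_r$, $r\ge1$, are unconditionally independent Poisson variables with means $\int e^{-\lambda}\lambda^{r-1}/r!\,d\mu$. Given these counts, the partition of $[M]$ is uniform among those with these block sizes.

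By (\ref{moments}), the means agree in the two populations for $r\le L+1$. For $\lambda\le L/4$,
\[
\sum_{r\ge L+2}\frac{e^{-\lambda}\lambda^{r-1}}{r!}\le\frac{\lambda^{L+1}}{(L+1)!}\le\frac\lambda L\Big(\frac e4\Big)^L\le\frac\lambda Le^{-L/3}.
\]
Also $\int(\lambda/L)\,d(\mu_1+\mu_2)\le2tm$ by (\ref{weights}). So the two versions of $M$ and of the partition of $[M]$ can be coupled to agree except with probability $2tme^{-L/3}$. In the first population, $M$ dominates a $\Poi(m/2)$ variable, so $\Pr(M<n)\le e^{-m/16}\le e^{-L}$. The laws of $\Pi_1$ and $\Pi_2$ are therefore within $2tme^{-L/3}+e^{-L}$.

\medskip\noindent(iii) \emph{Truncation.}
Let $T$ be the total abundance of the first population, excluding dust. By (\ref{weights}),
\[
\log\E e^T=\int_{\lambda>0}\frac{e^\lambda-1}\lambda\,d\mu_1\le4tm.
\]
Hence $\Pr(T>5tm)\le e^{-tm}\le e^{-L}$. When $T\le5tm$, a draw avoids the dust with probability at most $10t=\eta$.

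In either population, the number of species is Poisson with mean at most $me^{\lambda_*}/\lambda_*+4tm/\lambda_1\le5mL/t$. It exceeds $10mL/t$ with probability at most $e^{-L}$. By (\ref{size}), we may assume $10mL/t\le N-n$.

If one of these bounds fails for the first population, replace it by pure dust. If the second population is empty or has too many species, replace it by a single species. The laws of the modified partitions are within
\[
2tme^{-L/3}+4e^{-L}\le(\eta n+4L+4)e^{-L/3}\le\epsilon,
\]
provided that $C_1$ is large.

\medskip\noindent(iv) \emph{Attaching the values.}
Number the species in each population, and take both populations independent of $Z$. Let $p_a$ be the probability of drawing species $a$ from the first population, with $p_a=0$ for unused indices. Then $Y^k=Z^{\iota(k)}$, where $\iota(k)=k$ if draw $k$ is dust and $\iota(k)=n+a$ if it is species $a$.

For the second population, put $\widetilde Y^k=Z^a$ if draw $k$ is species $a$. Given $Z$ and that population, the $\widetilde Y^k$ are i.i.d. By exchangeability, the law of $(Z^{\iota(1)},\dots,Z^{\iota(n)})$ for a fixed index vector $\iota$ depends only on the partition induced by $\iota$. Hence the laws of $Y$ and $\widetilde Y$ are within $\epsilon$.
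\end{proof}

\section*{Theorem \ref{convert}}

\begin{proof}
Apply the resampling of Theorem \ref{definetti} independently to each column, with $\epsilon=\delta/d$. Call the resulting $n\times d$ array $\mathbf Y$, and put $\psi(\mathbf X)=\E[\varphi(\mathbf Y)\mid\mathbf X]$.

Suppose that $\mathbf X$ is obtained from a fixed array by independent uniform permutations within its columns. Its columns are then independent and exchangeable. So the columns of $\mathbf Y$ are independent, and each is within $\delta/d$ of a mixture of i.i.d.\ laws. Thus $\mathbf Y$ is within $\delta$ of a mixture of i.i.d.\ samples from product laws, and $\E\varphi(\mathbf Y)\le\alpha+\delta$. This is the condition in Definition \ref{defperm}.

Now let the rows of $\mathbf X$ be i.i.d.\ from $P$. Condition on the weights and on the last $N-n$ rows. The rows of $\mathbf Y$ are then i.i.d.\ from an $\eta$-perturbation of $P$, which gives the power bound.
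\end{proof}

\section*{Theorem \ref{finite}}

\begin{proof}
By the preceding proof, it suffices to treat one column, which we may take to have $K$ categories. We need a random replacement rate $\eta'\le\eta$ and a random law $\nu$, independent of the data, that take every exchangeable sequence of length $n$ to within $\delta/d$ of a mixture of i.i.d.\ laws. Put $L=\lceil C_1\log(nd/\delta)\rceil$ and $s=\sqrt{nL}$. The hypothesis, with $C$ large, gives $4KLs/n\le\eta\le1$.

\medskip\noindent(i) \emph{One count.}
Let $B$ be a sum of $L$ independent geometric variables on $\{0,1,\dots\}$ with mean $s$. Equivalently, $B$ is Poisson with a gamma distributed mean of shape $L$ and scale $s$. We claim that for each integer $a\in[0,n]$, the law of $a+B$ is within $O(e^{-cL})$ of a mixture of Poisson laws.

For an integer $u\in[0,2n]$, let $\pi_u$ be the Poisson mixture with mean uniform on $[u+s,u+2s]$. Its point probabilities are at most $1/s$. By Bernstein's inequality, its mass outside $[u,u+3s]$ is at most $2e^{-L/10}\le1/2$. Let $\pi_u'$ be $\pi_u$ conditioned on that interval. Adding one geometric variable to $u$ gives probability at least $e^{-3}/(2s)$ to each integer in the interval. The resulting law therefore dominates $\kappa\pi_u'$, where $\kappa=e^{-3}/4$.

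Add the $L$ variables to $a$ one at a time. While the current value $u$ is at most $2n$, we can declare a success with probability $\kappa$, in such a way that the new value has law $\pi_u'$ given success. After the first success, add the remaining variables unconditionally. Poisson mixtures include the geometric laws and are closed under convolution and mixing. So, given that a success occurs, the final value is within $2e^{-L/10}$ of a Poisson mixture. The probability of no success is at most $(1-\kappa)^L+\Pr(B>n)$. This is $O(e^{-cL})$ because $Ls\le n/4$, and the claim follows.

\medskip\noindent(ii) \emph{The perturbation.}
Let $G_1,\dots,G_K$ be independent gamma variables of shape $L$ and scale $s$, with sum $G$. Let $H$ be the time of arrival $n+1$ in an independent unit Poisson process. Set $\nu(x)=G_x/G$. If $G\le2KLs$ and $H>n/2$, set $\eta'=G/H\le\eta$. Otherwise set $\eta'=0$, which happens with probability $O(e^{-cL})$.

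Given $(G_x)$ and $H>G$, the number of arrivals in $[0,G]$ is binomial with parameters $n$ and $G/H$. Up to the exceptional event, the perturbation therefore acts on the counts as follows. Draw $B_x\sim\Poi(G_x)$ for each $x$, delete $b=\sum_xB_x$ uniformly chosen entries, and insert $B_x$ copies of each $x$. The coordinates of $\mathbf B=(B_x)$ are independent copies of $B$.

Let $\gamma_b$ be the law of the count vector left after deleting $b$ entries. Up to $O(e^{-cL})$, the law of the output counts is
\[
\sum_{b=0}^n\sum_{\mathbf a}\gamma_b(\mathbf a)\,\mathrm{Law}(\mathbf a+\mathbf B)\big|_{\{\textrm{total count}=n\}},
\]
where the restriction is not normalized. By (i), each $\mathrm{Law}(\mathbf a+\mathbf B)$ is within $O(Ke^{-cL})$ of a product of Poisson mixtures. The restriction of such a product to total count $n$ is a nonnegative combination of multinomial laws.

Summing and normalizing, the output counts are within $O(nKe^{-cL})$ of a mixture of multinomial laws. Since $K\le n$, this error is at most $\delta/d$ for large $C_1$. The output sequence is exchangeable, so the same bound holds for its law.
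\end{proof}

\section*{Theorem \ref{hard}}

\begin{proof}
Take $C_\delta\ge e^{20}$ and put
\[
L=\big\lfloor\min\{n/2,\ \log(\eta nd)/20\}\big\rfloor\ge1 .
\]
Let $\Omega$ be a finite set of \emph{labels}, so large that
\begin{equation}\label{omega}
N^2/|\Omega|\le\delta,\qquad 6n^2d/|\Omega|\le\delta,\qquad 2Ln/|\Omega|\le\eta .
\end{equation}
For a tuple $q=(q_1,\dots,q_d)$ of laws on $\Omega$, write $q(x)=\prod_{k,j}q_j(x_j^k)$ for the probability of a label array $x\in\Omega^{n\times d}$, and put
\[
\sigma(q)=\frac1d\sum_{j=1}^d\sum_{\omega\in\Omega}q_j(\omega)\min\{1,Lnq_j(\omega)\}.
\]

\noindent(i) \emph{A statistic that estimates $\sigma$.}
Let $T_i$ be the Chebyshev polynomials, and define the Fej\'er polynomial
\[
F(y)=\frac1{L^2}\sum_{i,i'=1}^LT_{|i-i'|}(1-2y)=\sum_{s=0}^{L-1}f_sy^s .
\]
We have $f_0=1$, $\sum_s|f_s|\le T_L(3)\le6^L$, and $|F(y)|\le(4y)^L$ for $y\ge1$. For $y=\sin^2\theta$ with $0\le\theta\le\pi/2$,
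\[
F(y)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2=1-\frac2{L^2}\sum_{i,i'}\sin^2\big((i-i')\theta\big).
\]
Thus $0\le F\le1$ and $1-F(y)\le2L^2y$ on $[0,1]$. For $L\ge2$, the second expression gives $1-F(y)\ge L^2y/\pi^2$ when $L\theta\le\pi/2$, and the first gives $F(y)\le1/2$ otherwise.

For $u\in[0,1]$, put $g(u)=(1-u)^{n-L}F(y)$ with $y=nu/(8L)$. If $y\ge1$, then $|g(u)|\le(4ye^{-4y})^L\le1/2$. If $y\le1$, both factors of $g$ lie in $[0,1]$, and we apply the bounds above. When $L=1$, the first factor supplies the lower bound. In all cases,
\begin{equation}\label{gbound}
c_1\min\{1,Lnu\}\le1-g(u)\le2\min\{1,Lnu\}.
\end{equation}
Write $g(u)=\sum_ra_r\binom{n-1}ru^r(1-u)^{n-1-r}$. Then $a_0=1$ and $a_r=0$ for $r\ge L$. For $r<L$,
\[
a_r=\binom{n-1}r^{-1}\sum_{s\le r}f_s\Big(\frac n{8L}\Big)^s\binom{L-1-s}{r-s}.
\]
Since $\binom{n-1}r\ge(n/L)^r$, we get $|a_r|\le12^L$.

Let $R_{kj}$ be the number of other entries of column $j$ equal to $x_j^k$, and put
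\[
V(x)=\sum_{k,j}(1-a_{R_{kj}}).
\]
Under $q$, we have $\E V=n\sum_{j,\omega}q_j(\omega)\{1-g(q_j(\omega))\}$. By (\ref{gbound}), this lies between $c_1nd\sigma(q)$ and $2nd\sigma(q)$.

Resampling one entry changes $V$ by at most $6L\cdot12^L$. It leaves $V$ unchanged unless the old or the new value is tied with another entry of its column. The probabilities of these events sum over all entries to at most $2nd\sigma(q)$. The Efron--Stein inequality gives
\[
\mathrm{Var}\,V\le e^{10L}nd\sigma(q)\le\sqrt{\eta nd}\;nd\sigma(q).
\]
Put $A=14/c_1$. By Chebyshev's inequality, for $C_\delta$ large,
\begin{equation}\label{first}
\begin{aligned}
\sigma(q)\le3\eta\quad&\Longrightarrow\quad\Pr(V>7\eta nd)\le\delta/4,\\
\sigma(q)\ge A\eta\quad&\Longrightarrow\quad\Pr(V\le7\eta nd)\le\delta .
\end{aligned}
\end{equation}

\noindent(ii) \emph{Spread samples do not fit in a box.}
Call $q$ \emph{spread} if $\sigma(q)\le2A\eta$, and take $\eta_0\le1/(16A)$. For spread $q$, the labels with $Lnq_j(\omega)>16A\eta$ have mass at most $1/8$ on average over $j$. Any $N$ of the other labels have mass at most $16A\eta N/(Ln)$, which is at most $1/8$ if $c$ is small. Hence
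\begin{equation}\label{spread}
\frac1d\sum_jq_j(U_j)\le\frac14\qquad\textrm{whenever }|U_1|,\dots,|U_d|\le N.
\end{equation}

Call the elements of $[d]\times\Omega$ \emph{vertices}. Position $(k,j)$ of $x$ has vertex $(j,x_j^k)$. For a tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $\Omega$, a \emph{$\pi$-box} is a set
\[
\{(j,\pi_j(\omega)):j\in[d],\ \omega\in U\},\qquad U\subset\Omega,\quad|U|\le N.
\]
Let $E_\pi$ be the event that some $\pi$-box contains the vertices of at least $nd/2$ positions. For spread $q$, conditionally on the value of any one entry,
\begin{equation}\label{box}
\Pr(E_\pi\mid x_j^k=\omega)\le\binom{nd}Ne^{-nd/32}\le e^{-nd/64}.
\end{equation}

To see this, note that on $E_\pi$ the set $U$ can be taken to consist of the values $\pi_{j'}^{-1}(x_{j'}^{k'})$ at some $N$ positions. Fix these positions and condition on their entries as well. By (\ref{spread}), the expected number of other positions in the resulting box is at most $nd/4$. At least $nd/2-N-1\ge3nd/8$ are needed. Hoeffding's inequality and a union bound give the first inequality in (\ref{box}). The second holds because $N\le cnd$ with $c$ small.

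\medskip\noindent(iii) \emph{A system of equations.}
An \emph{edge} is a pair $e=(x,I)$, where $x$ is a label array and $I$ is a set of at least $(1-2\eta)nd$ positions whose vertices are distinct. Let $v(e)$ be the set of these vertices. Call $e$ \emph{$\pi$-good} if $v(e)$ lies in a $\pi$-box. For $\eta_0$ small, there are at most $e^{nd/128}$ choices of $I$.

By compactness, there is a finite set $\mathcal D$ of spread tuples with rational probabilities such that every tuple with $\sigma\le A\eta$ has a label array law within $\delta/2$ of that of some $q\in\mathcal D$. Choose a positive integer $W$ such that $Wq(x)$ is an integer for all $q\in\mathcal D$ and all $x$.

Let $\mathbb F$ be a finite field. For each $q\in\mathcal D$ and each edge $e=(x,I)$, create $Wq(x)$ equations, called $q$-equations of $e$, of the form
\[
\sum_{v\in v(e)}z_{v,q}(t_i)=b_i .
\]
Each equation $i$ has its own point $t_i\in\mathbb F$, and these points are distinct. The unknown $z_{v,q}$ is a polynomial over $\mathbb F$ of degree less than $w_q(v)$. Here $w_q(v)$ is the maximum over $\pi$ of the number of $q$-equations of $\pi$-good edges with $v\in v(e)$. If $w_q(v)=0$, the polynomial is zero.

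For $v=(j,\omega)$, the array of such an edge lies in $E_\pi$ and has $x_j^k=\omega$ for some $k$. By (\ref{box}), $w_q(v)\le We^{nd/128}\,nq_j(\omega)\,e^{-nd/64}$. The number of scalar unknowns in the $q$-equations is therefore
\[
\sum_vw_q(v)\le Wnd\,e^{-nd/128}\le W\delta/2,
\]
since $nd\ge C_\delta$.

Choose the $b_i$ independently and uniformly. A linear system with more equations than unknowns is then solvable with probability at most $1/|\mathbb F|$. The number of subsystems does not depend on $\mathbb F$. Taking $\mathbb F$ large, we can thus fix the $b_i$ so that
\begin{equation}\label{sound}
\textrm{for each }q\in\mathcal D,\textrm{ every table }(z_{v,q})\textrm{ satisfies at most }W\delta/2\textrm{ of the $q$-equations.}
\end{equation}

Let $\mathcal Z_\pi$ be the set of tables satisfying all equations of $\pi$-good edges. Suppose that a table on a vertex set $B$ satisfies the equations of the $\pi$-good edges with $v(e)\subset B$. Then it extends to an element of $\mathcal Z_\pi$. Indeed, add the other vertices one at a time. For each $q$, the equations completed by adding $v$ prescribe $z_{v,q}$ at no more than $w_q(v)$ distinct points, so interpolation satisfies them.

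In particular, $\mathcal Z_\pi$ is a nonempty affine space, and restriction to $B$ is an affine surjection. So a uniform element of $\mathcal Z_\pi$ restricts to a uniform solution of the equations of the $\pi$-good edges inside $B$.

\medskip\noindent(iv) \emph{The test and its level.}
An element of $\mathcal X_j$ is a label $\omega$ together with a tuple of polynomials $z_v=(z_{v,q})_{q\in\mathcal D}$ of the degrees allowed for $v=(j,\omega)$. Given a sample with label array $x$, the test $\varphi$ rejects when both of the following hold:

(a) $V(x)\le7\eta nd$;

(b) for some edge $(x,I)$, the polynomials observed at the positions in $I$ satisfy all equations of that edge.

Consider a product law. If its label marginals have $\sigma\ge A\eta$, the rejection probability is at most $\delta$ by (\ref{first}). Otherwise, replace the label marginals by a nearby $q\in\mathcal D$. Keep the conditional laws of the polynomials given the labels, defining them arbitrarily at null labels. This changes the rejection probability by at most $\delta/2$.

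Draw one table $z$ with independent components $z_v$ from these conditional laws. The vertices of an edge $(x,I)$ are distinct. So, given $x$, the polynomials observed on $I$ have the same joint law as the corresponding part of $z$. A union bound and (\ref{sound}) give
\[
\Pr\{\textrm{(b)}\}\le\E\sum_{e=(x,I)}q(x)\,1\{z\textrm{ satisfies all equations of }e\}\le\delta/2 .
\]
Thus $\varphi$ has level $\delta$.

\medskip\noindent(v) \emph{The alternatives and stable power.}
For $z\in\mathcal Z_\pi$, let $P_{\pi,z}$ be the law of
\[
X_j=\big(\pi_j(\omega),\ z_{(j,\pi_j(\omega))}\big),\qquad j\in[d],
\]
where the latent value $\omega$ is uniform on $\Omega$. Let $\mathcal A$ consist of all these laws, and fix an $\eta$-perturbation $P'$ of one of them.

The label marginals of $P'$ have the form $q_j=(1-\eta_j)/|\Omega|+\eta_j\nu_j$. Each label has either $q_j(\omega)\le2/|\Omega|$ or $q_j(\omega)\le2\eta\nu_j(\omega)$. Hence $\sigma(q)\le2Ln/|\Omega|+2\eta\le3\eta$.

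Generate one sample from $P'$ and one from the product of its marginals, using the same replaced positions and the same replacement values. In each sample, except with probability $n^2d/|\Omega|$, no unreplaced label is tied with another label in its column. In that case $V$ depends only on the replacements, so it is the same in both samples. By (\ref{first}), condition (a) fails under $P'$ with probability at most $\delta/4+2n^2d/|\Omega|$.

Let $I$ be the set of unreplaced positions. By Chebyshev's inequality, $|I|\ge(1-2\eta)nd$ except with probability $1/(\eta nd)\le\delta/4$. Its vertices are distinct except with probability $n^2d/|\Omega|$. They lie in a $\pi$-box because $n\le N$. So $(x,I)$ is a $\pi$-good edge, and (b) holds. By (\ref{omega}), the total failure probability is at most $\delta$. This proves assertion (i) of the theorem.

\medskip\noindent(vi) \emph{Permutation tests.}
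Choose $\pi$ uniformly, then $z$ uniformly in $\mathcal Z_\pi$, and then $N$ observations from $P_{\pi,z}$. Their latent values are distinct except with probability $N^2/|\Omega|\le\delta$. Condition on any distinct latent values.

The label columns are then independent uniform sequences of distinct labels. Their vertices form a $\pi$-box $B$, so every edge inside $B$ is $\pi$-good. By step (iii), given $\pi$, the restriction of $z$ to $B$ is a uniform solution of the equations of all edges inside $B$. This law depends only on $B$, and permuting within columns leaves $B$ unchanged.

The conditional law of the sample is therefore invariant under permutations within columns. A permutation test of level $\alpha$ has expectation at most $\alpha$ under this law. Its power, averaged over $(\pi,z)$, is at most $\alpha+\delta$, which proves assertion (ii).
\end{proof}

\section*{Theorem \ref{main}}

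\begin{proof}
(i) \emph{Upper bounds.}
The quantity $N^\star$ is nonincreasing in $\eta$, and Lemma \ref{shift} gives $N^\star\le3nd$. If $\eta n\ge\log d$, then $0.3\le\log(\eta nd)\le2\eta n$. Apply Theorem \ref{convert} with $\delta=1/5$. There $\Lambda=O(\log(\eta nd))$ and $\Lambda/\eta=O(n)$, so $N^\star\le Cn\log(\eta nd)/\eta$.

\medskip\noindent(ii) \emph{Lower bounds.}
First, $N^\star\ge cn$ whenever $\eta\le1/2$. This is trivial for bounded $n$. Otherwise, let $X_1,X_2$ be uniform signs with covariance $\rho=C_1/\sqrt n$, and let the other components be constant. A perturbation leaves covariance at least $\rho/4$. The sample covariance of signs has mean squared error $O(1/n)$ under every law. For $C_1$ large, rejecting when it exceeds $\rho/8$ gives level $0.01$ and stable power $0.99$. The Kullback--Leibler divergence of this law from the product of its marginals is at most $\rho^2$. By Pinsker's inequality, level $1/4$ and power $3/4$ require $N\rho^2\ge1/2$.

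Now take $\delta=0.01$ in Theorem \ref{hard}. If its range for $N$ is nonempty, apply it to the largest such $N$. Otherwise use $N^\star\ge cn$. For $C_\delta/(nd)\le\eta\le\eta_0$, this yields
\begin{equation}\label{final}
N^\star(n,d,\eta)\ge cn\min\{d,\ n/\eta,\ \log(\eta nd)/\eta\}.
\end{equation}
When $\eta n\ge\log d$, the middle term can be dropped because $\log(\eta nd)\le2\eta n\le n$.

It remains to treat $0\le\eta<C_\delta/(nd)$. If $C_\delta/(nd)\le\eta_0$, monotonicity and (\ref{final}) at noise rate $C_\delta/(nd)$ give $N^\star\ge cnd$. If not, then $nd$ is bounded by an absolute constant, and the same bound follows from $N^\star\ge1$.
\end{proof}

\end{document}
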